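# Testing Smooth Orthogonal Projection Pursuit Models with Sublinearly Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

High dimensional Bayesian optimization becomes tractable when the objective is additive after an unknown rotation. We ask how many noisy evaluations are needed to check this assumption. We consider functions on $\mathbb R^d$ whose Hessian has operator norm at most $d^{-1/2}$, the scale of a normalized sum of $d$ smooth components, and we measure distance in Gaussian $L^2$. For a fixed positive level of Gaussian noise and a fixed, sufficiently small distance, the answer is $d^{2/3}$ up to powers of $\log d$. A design with two stages attains this rate, and further adaptivity cannot improve it. Hence, in large dimension, the model can be tested with fewer evaluations than one finite-difference gradient. In the same class, finding the rotation requires $\Omega(d^2)$ evaluations even without noise. The test estimates the commutator of two Hessians without estimating either of them, and it needs no eigengap.

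## 1 Introduction

Additive models are a standard way to scale Bayesian optimization to many parameters, but additivity depends on the coordinate system. Projection pursuit models weaken this dependence (Li et al. 2016). Mutný, Kirschner, and Krause (2020) study *orthogonal projection pursuit regression* (orthogonal PPR), in which the objective is additive in an unknown orthonormal basis. They recover the basis by diagonalizing a Hessian, which they measure on a stencil of $d^2+d+1$ points.

This procedure gives no warning when the model is wrong, because every Hessian can be diagonalized. The model does constrain *pairs* of Hessians, which must commute. Measuring two Hessians again takes order $d^2$ evaluations, and applying their commutator to one vector takes order $d$. It is natural to ask how much a test really has to cost.

We show that for smooth functions observed in noise, the cost is $d^{2/3}$ up to logarithms. The first stage of our design produces two vectors that are weakly correlated with Hessian-vector products. The second stage differentiates along those vectors.

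**Summary of Contributions** All statements concern the class in Assumption 1 and the distance (1).

- We give a two-stage test that separates orthogonal PPR functions from functions at distance $\varepsilon$. At noise level $\sigma$ it uses $(1+\sigma^2)\,d^{2/3}\,\mathrm{poly}(\log d,1/\varepsilon)$ evaluations (Theorem 1).
- For Gaussian noise and a small constant $\varepsilon$, we prove that every adaptive test needs $\Omega(\sigma^2d^{2/3})$ evaluations (Theorem 2).
- For comparison, testing along known axes has a cost independent of $d$, and finding the axes costs $\Omega(d^2)$ (Section 6).

The polynomial in our upper bound has high degree. The result determines the exponent of $d$, and we do not propose the test as a practical procedure.

**Related Work** Ba et al. (2024) find sparse additive decompositions by jointly block diagonalizing full Hessians. For homogeneous polynomials, orthogonal decomposability is characterized by commutation identities (Boralevi et al. 2017). Koiran and Saha (2023) check related identities with exact evaluations, forming entire $d\times d$ slices. In property testing, direct sums along known coordinates (Dinur and Golubev 2019) and regular functions of a few unknown directions (De, Mossel, and Neeman 2019) have tests whose cost is independent of the dimension. We know of no earlier sublinear test, or lower bound, for additivity along $d$ unknown directions.

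Our estimator takes its pattern from Braverman et al. (2018), whose two-pass sketch estimates $\operatorname{tr}A^4$ in space $O(d^{2/3})$. Their algorithm makes exact linear measurements of a fixed matrix. We have only noisy values of a nonquadratic function, and the error of a finite difference is much larger than the signal we need to follow. Section 4 overcomes this difficulty.

Almost commuting symmetric matrices are close to commuting ones in the normalized Hilbert–Schmidt norm (Filonov and Kachkovskiy 2010; Bansil and Kachkovskiy 2026). Those bounds depend on the number of matrices, so we prove the version we need as an auxiliary lemma. It combines the threshold rounding of Connes (1976), the orthogonalization argument of de la Salle (2022), and entropy conditioning as in Raghavendra and Tan (2012). Our lower bound starts from the Gaussian interpolation used in Stein's method (Götze 1991).

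**Problem Statement** Let $d\ge2$ and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. An evaluation at any chosen $x\in\mathbb R^d$ returns $f(x)+\xi$. The noise is independent, centered and $\sigma^2$-subgaussian, with $\sigma$ known.

**Assumption 1** (Smoothness). *The function $f$ is twice continuously differentiable, and $\|\nabla^2f(x)\|_{\rm op}\le d^{-1/2}$ for all $x$.*

For example, $d^{-1/2}\sum_i f_i(q_i^\top x)$ satisfies the assumption when the $q_i$ are orthonormal and $|f_i''|\le1$. If the components have unit RKHS norm, this sum has norm at most one in the additive RKHS. The scaling therefore corresponds to a constant norm bound in Mutný, Kirschner, and Krause (2020).

For an orthogonal matrix $Q$ with columns $q_i$, define

$$\operatorname{dist}_Q(f)=\inf_{g_1,\dots,g_d}\Big\|f-\sum_{i=1}^d g_i(q_i^\top\cdot)\Big\|_{L^2(\gamma)},\qquad \operatorname{dist}(f)=\inf_Q\operatorname{dist}_Q(f).\tag{1}$$

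An *$\varepsilon$-test* accepts if $\operatorname{dist}(f)=0$ and rejects if $\operatorname{dist}(f)\ge\varepsilon$. It must be correct with probability at least $2/3$ for every such $f$ satisfying Assumption 1.

We write $\tau=d^{-1}\operatorname{tr}$, $\|X\|_\tau^2=\tau(X^\top X)$, $[X,Y]=XY-YX$ and $\ell=\log_2(2d)$. The off-diagonal part of $X$ is $\operatorname{off}(X)$. The letters $c,C$ denote positive absolute constants. We often use the Gaussian Poincaré inequality: a centered map $h$ into a Hilbert space satisfies $\mathbb E_\gamma\|h\|^2\le\mathbb E_\gamma\|h'\|_{\rm HS}^2$. Odd maps are centered.

## 2 A Two-Stage Test

Fix $t\in(0,1)$ and define a smoothed function and its Hessian by

$$F(p)=\sqrt d\;\mathbb E_{z\sim\gamma}f(p+tz),\qquad A(p)=\nabla^2F(p).$$

Then $\|A(p)\|_{\rm op}\le1$. Let $p,p'$ be independent with law $N(0,(1-t^2)I)$, and put $A=A(p)$ and $A'=A(p')$. The test estimates

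$$\kappa_t(f)=\mathbb E\|[A,A']\|_\tau^2=2\,\mathbb E\big[\tau(AA'A'A)-\tau(AA'AA')\big].\tag{2}$$

Given an accuracy $\eta\in(0,1)$, set

$$s=\eta t,\qquad k=\lceil d^{2/3}\rceil,\qquad \alpha=\eta\sqrt{k/d},\qquad n_0=\lceil1+\sigma^2/s^4\rceil .$$

Note that $k\le d$ and $\alpha\le1$.

**Definition 1** (Four-point probe). *For $p,v,g\in\mathbb R^d$, let*

$$\Delta_{v,g}h(p)=\frac1{4s^2}\sum_{a,b\in\{\pm1\}}ab\;h\big(p+s(av+bg)\big).$$

*The probe $Y_p(v,g)$ draws a fresh $z\sim\gamma$ and returns $\Delta_{v,g}f(p+tz)$, with each of the four values replaced by the average of $n_0$ noisy evaluations.*

Below, $\operatorname{clip}$ denotes projection onto $[-1,1]$.

**Algorithm 1** Trace estimate $Z(p_1,p_2,p_3,p_4)$

1. Draw $v\sim\gamma$.
2. *First stage.* For $i=1,\dots,k$, draw $g_i\sim\gamma$ and a random sign $\chi_i$ with mean $\operatorname{clip}(\eta Y_{p_1}(v,g_i))$. Set $V=k^{-1/2}\sum_i\chi_ig_i$.
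3. Construct $V'$ in the same way at $p_4$, with the same $v$ and otherwise fresh randomness.
4. *Second stage.* Draw fresh $g_1,\dots,g_k\sim\gamma$ and return
$$Z=\frac1{\alpha^2k}\sum_{i=1}^kY_{p_2}(V,g_i)\,Y_{p_3}(V',g_i).$$

**Algorithm 2** Orthogonal PPR test with threshold $\kappa_0$

1. Draw $\lceil\eta^{-6}\rceil$ independent pairs $(p,p')$ as in (2).
2. Let $\hat\kappa$ be the average of $2Z(p,p',p',p)-2Z(p,p',p,p')$ over these pairs.
3. Accept if and only if $\hat\kappa\le\kappa_0/2$.

The calls to Algorithm 1 run in parallel, so the whole test uses two batches of evaluations.

## 3 Commutators and Rotations

We first show that $\kappa_t(f)$ controls the distance to the model.

**Lemma 1.** *Let $A$ be a random symmetric $d\times d$ matrix with $\|A\|_{\rm op}\le1$. Let $A'$ be an independent copy and $\kappa=\mathbb E\|[A,A']\|_\tau^2$. Then*

$$\inf_{Q^\top Q=I}\mathbb E\|\operatorname{off}(Q^\top AQ)\|_\tau^2\le C\ell^{3/4}\kappa^{1/16}.$$

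*Proof.* **Rounding.** Let $U=\operatorname{sign}(A-rI)$, with $r$ uniform on $[-1,1]$. Almost surely $U^2=I$, and $\mathbb E[U\mid A]=A$. For any $X$, in an eigenbasis of $A$ with eigenvalues $a_i$,

$$\mathbb E_r\|[U,X]\|_\tau^2=\frac2d\sum_{i,j}|a_i-a_j|X_{ij}^2\le2\|X\|_\tau\|[A,X]\|_\tau .$$

Using this twice gives $\mathbb E\|[U,U']\|_\tau^2\le\delta:=3\kappa^{1/4}$ for an independent copy $U'$. By Jensen's inequality, it suffices to make $U$ nearly diagonal.

**A partition of the identity.** Take independent copies $U_1,U_2,\dots$ and the projections $P_n^\pm=(I\pm U_n)/2$. For a word $w\in\{\pm\}^n$, put

$$K_w=P_n^{w_n}\cdots P_1^{w_1},\qquad E_w=K_wK_w^\top,\qquad \zeta_n=1-\sum_w\|E_w\|_\tau^2 .$$

Then $\sum_wE_w=I$ and $\zeta_0=0$. The numbers $\pi(w)=\tau(E_w)$ form consistent probability distributions on words, with $\pi(w,\pm)=\tau(P_{n+1}^\pm E_w)$.

Let $b_n(U)^2=\sum_w\|[U,K_w]\|_\tau^2$, summed over words of length $n$. The identity $[U,PK]=P[U,K]+[U,P]K$ and Minkowski's inequality give

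$$b_n(U)\le b_{n-1}(U)+\|[U,U_n]\|_\tau/\sqrt2 .$$

Thus $\mathbb E\,b_n(U_{n+1})^2\le n^2\delta/2$. Since $E_{w,\pm}=P^\pm_{n+1}E_wP^\pm_{n+1}$,

$$\zeta_{n+1}-\zeta_n=\tfrac14\sum_w\|[U_{n+1},E_w]\|_\tau^2\le b_n(U_{n+1})^2 .$$

Consequently $\mathbb E\zeta_n\le n^3\delta$.

**Extracting a basis.** List the eigenpairs $(\lambda,e)$ of all $E_w$ with $|w|=n$. The eigenvalues lie in $[0,1]$ and sum to $d$. Hence the $d$ largest sum to at least $\sum\lambda^2=(1-\zeta_n)d$. Let $W$ have the corresponding vectors $\sqrt\lambda\,e$ as columns, and label each column by its word. We have $WW^\top\preceq I$, so an orthogonal polar factor $Q$ of $W$ satisfies

$$\|W-Q\|_\tau^2\le1-\|W\|_\tau^2\le\zeta_n .$$

Moreover, the at most $d$ labels have total $\pi$-probability at least $1-\zeta_n$.

**Predicting a new matrix.** For fixed $U_1,U_2,\dots$, let $h_n$ be the entropy under $\pi$, in bits, of $w_{n+1}$ given $w_1,\dots,w_n$. The last observation, at length $N$, gives $\sum_{n<N}h_n\le\ell+N\zeta_N$. Choose $n<N$ with $\mathbb Eh_n\le\ell/N+N^3\delta$, and construct $W$ and $Q$ at this length.

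Let $s_w$ be the more likely sign after $w$. This prediction has error probability at most $h_n/2$. If $S$ is the diagonal matrix of predictions for the column labels, then

$$\|U_{n+1}W-WS\|_\tau^2\le\sum_w\tau\big((U_{n+1}-s_wI)^2E_w\big)\le2h_n .$$

It follows that

$$\|\operatorname{off}(Q^\top U_{n+1}Q)\|_\tau^2\le\|U_{n+1}Q-QS\|_\tau^2\le4h_n+8\zeta_n .$$

The right side has mean at most $4\ell/N+12N^3\delta$. Since $Q$ depends only on $U_1,\dots,U_n$, some fixed $Q$ attains this bound for a fresh $U$. Take $N=\lceil(\ell/\delta)^{1/4}\rceil$, or let $N\to\infty$ if $\delta=0$. ∎

**Lemma 2.** *Under Assumption 1, for an absolute constant $C_0\ge1$ and all $t\in(0,1)$,*

$$\frac{t^6}{32}\,\kappa_t(f)\le\operatorname{dist}(f)^2\le t^2+C_0\,\ell^{3/4}\kappa_t(f)^{1/16}.$$

*Proof.* Fix $Q$, and let $\hat f_a$ be the coefficients of $f$ in the orthonormal Hermite basis of the coordinates $Q^\top x$. Call a multi-index *mixed* if at least two of its entries are nonzero. Then

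$$\operatorname{dist}_Q(f)^2=\sum_{a\text{ mixed}}\hat f_a^2,\qquad \sum_a|a|(|a|-1)\hat f_a^2=\mathbb E\|\nabla^2f\|_F^2\le1.\tag{3}$$

The matrix $A(\sqrt{1-t^2}\,x)/\sqrt d$ is the Ornstein–Uhlenbeck average of $\nabla^2f$ at $x$. Therefore

$$\omega(Q):=\mathbb E\|\operatorname{off}(Q^\top AQ)\|_\tau^2=\sum_{a\text{ mixed}}\hat f_a^2\,(1-t^2)^{|a|-2}\sum_{i\ne j}a_ia_j .$$

The inner sum lies between $2$ and $|a|(|a|-1)$. For $n\ge2$ we have $1-(1-t^2)^{n-2}\le t^2n(n-1)$, and also $\sum_{n\ge2}n(n-1)(1-t^2)^{n-2}=2t^{-6}$. Together with (3), these give

$$t^6\omega(Q)/2\le\operatorname{dist}_Q(f)^2\le t^2+\omega(Q).$$

Lemma 1 now proves the upper bound. For the lower bound, write $A=D+O$ and $A'=D'+O'$ as diagonal plus off-diagonal parts in the basis $Q$. Then $[A,A']=[O,A']+[D,O']$, so $\kappa_t(f)\le16\,\omega(Q)$. ∎

## 4 Sample Complexity Analysis

The vector $V$ has length of order $\sqrt d$. Its informative part is approximately $\alpha A(p_1)v$, which is smaller by a factor of order $\eta d^{-1/6}$. A finite difference with step $s$ is linear only up to relative error $\eta$, and shrinking $s$ by a power of $d$ would amplify the noise by a power of $d$. We show that, after averaging, the nonlinear error is small even compared with the informative part.

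**Regularity of the Probe** Smoothing makes the Hessian Lipschitz in the Frobenius norm:

$$\|A(p)-A(p')\|_F\le|p-p'|/t.\tag{4}$$

To see this, fix a unit vector $u$ and let $\phi(z)=\sqrt d\,\nabla^2f(p+tz)u$, so that $|\phi|\le1$. The Jacobian of $p\mapsto A(p)u$ is $t^{-1}\mathbb E[\phi(z)z^\top]$. By Bessel's inequality, its Frobenius norm is at most $1/t$. By symmetry of third derivatives, this Jacobian equals $\partial_uA(p)$.

Let $D_p(v)\in L^2(\gamma)$ be the function $g\mapsto\Delta_{v,g}F(p)$. For fixed $v$ and $g$, the probe has mean $D_p(v)(g)/\sqrt d$. We identify a vector $w$ with the linear function $g\mapsto w^\top g$, which embeds $\mathbb R^d$ isometrically in $L^2(\gamma)$. In this section, unmarked norms and inner products are those of $L^2(\gamma)$.

**Lemma 3.** *Under Assumption 1, the following hold for all $p$ and $v$.*

*(a) The map $D_p$ is odd and $1$-Lipschitz.*

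*(b) Its derivative satisfies $\|D_p'(v)-A(p)\|_{\rm HS}^2\le\eta^2(|v|^2+d)$.*

*(c) If $\|u\|=1$, the Hessian of $v\mapsto\langle u,D_p(v)\rangle$ has Frobenius norm at most $\eta$.*

*(d) For $g\sim\gamma$, we have $(\mathbb E\,Y_p(v,g)^4)^{1/4}\le C(1+|v|/\sqrt d)$.*

*Proof.* Write $\Delta=\Delta_{v,g}F(p)$ and $A_{ab}=A(p+s(av+bg))$. The function $\Delta$ is odd in $v$ and odd in $g$, and

$$\nabla_v\nabla_g\Delta=\tfrac14\sum_{a,b}A_{ab},\qquad\nabla_v^2\Delta=\tfrac14\sum_{a,b}ab\,A_{ab}.$$

The first identity shows that $D_p(v)-D_p(v')$ is an odd, $|v-v'|$-Lipschitz function of $g$. Poincaré's inequality gives (a).

The left side of (b) equals $\mathbb E_g|\nabla_v\Delta-A(p)g|^2$. By Poincaré's inequality and (4), it is at most

$$\mathbb E_g\Big\|\tfrac14\sum_{a,b}A_{ab}-A(p)\Big\|_F^2\le\eta^2(|v|^2+d).$$

For (c), take $B$ with $\|B\|_F=1$. By (4), the function $g\mapsto\operatorname{tr}(B\nabla_v^2\Delta)$ is odd and $\eta$-Lipschitz. Its inner product with $u$ is therefore at most $\eta$.

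Finally, for fixed $z$, the function $g\mapsto\Delta_{v,g}f(p+tz)$ is odd and $(|v|/\sqrt d)$-Lipschitz. The observation noise in a probe is $1$-subgaussian by the choice of $n_0$. Gaussian concentration gives (d). ∎

**The First Stage** The next lemma is the main step of the upper bound.

**Lemma 4.** *Suppose Assumption 1 holds and fix $p,p'$. Let $v\sim\gamma$, construct $V$ at $p$ as in Algorithm 1, and put $\mu(v)=\mathbb E[D_{p'}(V)\mid v]$. Then*

$$\mathbb E\|\mu(v)-\alpha A(p')A(p)v\|^2\le C\eta^2\alpha^2d,\qquad\|\mu(v)\|\le4\sqrt k .$$

*Moreover, $\mathbb E|V|^4\le Cd^2$, and $\operatorname{Var}(h(V)\mid v)\le2L^2$ for every real $L$-Lipschitz function $h$.*

*Proof.* Write $A=A(p)$ and $A'=A(p')$. Given $v$, the vectors $X_i=\chi_ig_i$ are independent. Each has density $1+\psi_v$ with respect to $\gamma$, where $\psi_v$ is the odd part of

$$g\mapsto\mathbb E[\operatorname{clip}(\eta Y_p(v,g))\mid v,g].$$

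Their mean $m_v$ is the projection of $\psi_v$ onto the linear functions. We have $|\psi_v|\le1$ pointwise, so $|m_v|\le\|\psi_v\|\le1$.

**The mean.** Since $|x-\operatorname{clip}(x)|\le x^2$, Lemma 3(d) gives

$$\|\psi_v-\eta D_p(v)/\sqrt d\|\le C\eta^2(1+|v|/\sqrt d)^2 .$$

Lemma 3(b) and Poincaré's inequality give $\mathbb E\|D_p(v)-Av\|^2\le2\eta^2d$. Thus $\mathbb E\|\psi_v-\eta Av/\sqrt d\|^2\le C\eta^4$. Using $\alpha^2d=\eta^2k$, we obtain

$$\mathbb E\|\psi_v\|^2\le C\eta^2,\qquad\mathbb E|\sqrt k\,m_v-\alpha Av|^2\le C\eta^2\alpha^2d.\tag{5}$$

**Gaussian replacement.** Fix $v$, and replace the $X_i$ one at a time by independent $N(m_v,I)$ vectors. For a unit $u\in L^2(\gamma)$ and $w\in\mathbb R^d$, consider

$$h(g)=\langle u,D_{p'}(w+g/\sqrt k)\rangle .$$

By Lemma 3(c) and the Hermite identity in (3), $h$ lies within $\eta/k$ of an affine function in $L^2(\gamma)$. The two laws have equal means, so the difference of their densities is orthogonal to affine functions. The norm of this difference is at most

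$$\|\psi_v\|+(e^{|m_v|^2}-1)^{1/2}\le3\|\psi_v\| .$$

Each replacement therefore changes the expectation by at most $3\eta\|\psi_v\|/k$. Summing over the replacements and maximizing over $u$ gives

$$\big\|\mu(v)-\mathbb E_{z\sim\gamma}D_{p'}(\sqrt k\,m_v+z)\big\|\le3\eta\|\psi_v\|.\tag{6}$$

With Lemma 3(a), this implies $\|\mu(v)\|\le\sqrt k+3\le4\sqrt k$.

**Linearization.** The remainder $R(v)=\mathbb E_zD_{p'}(\alpha Av+z)-\alpha A'Av$ is odd. By Lemma 3(b),

$$\|R'(v)\|_{\rm HS}^2=\alpha^2\big\|\mathbb E_z[D_{p'}'(\alpha Av+z)-A']\,A\big\|_{\rm HS}^2\le\alpha^2\eta^2(|v|^2+2d).$$

Hence $\mathbb E\|R(v)\|^2\le3\eta^2\alpha^2d$. By (5), the error in (6) has mean square at most $C\eta^4\le C\eta^2\alpha^2d$. By (5) and Lemma 3(a), replacing $\sqrt k\,m_v$ with $\alpha Av$ also costs at most $C\eta^2\alpha^2d$ in mean square. This proves the first claim.

**Fluctuations.** Write $V=\sqrt k\,m_v+k^{-1/2}\sum_i(X_i-m_v)$ and note that $|X_i|=|g_i|$. Expanding the fourth moment of the centered sum gives $\mathbb E|V|^4\le C(k^2+d^2)\le Cd^2$. Since $1+\psi_v\le2$, the variance of an $L$-Lipschitz function $h(V)$ in any one $X_i$ is at most twice its variance under $\gamma$, hence at most $2L^2/k$. The Efron–Stein inequality completes the proof. ∎

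**The Second Stage** The choice of $k$ enters through the variance.

**Proposition 1.** *Suppose Assumption 1 holds. For fixed $p_1,\dots,p_4$ and $A_i=A(p_i)$, Algorithm 1 satisfies*

$$|\mathbb EZ-\tau(A_1A_2A_3A_4)|\le C\eta,\qquad\mathbb EZ^2\le C\eta^{-4}.$$

*Proof.* Let $G=\langle D_{p_2}(V),D_{p_3}(V')\rangle$. The conditional mean of $Z$ after the first stage is $G/(\alpha^2d)$. Given $v$, the vectors $V$ and $V'$ are independent. Thus $\mathbb EG=\mathbb E\langle\mu,\mu'\rangle$, where $\mu$ and $\mu'$ are the conditional means of the two factors.

Lemma 4 approximates these by $\alpha A_2A_1v$ and $\alpha A_3A_4v$. Since $\mathbb E\langle A_2A_1v,A_3A_4v\rangle=\operatorname{tr}(A_1A_2A_3A_4)$, the Cauchy–Schwarz inequality gives the bias bound.

By Lemma 3(d) and the fourth moment bound in Lemma 4, the expected conditional variance of $Z$ is at most

$$\frac C{\alpha^4k}=\frac{Cd^2}{\eta^4k^3}\le C\eta^{-4}.$$

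Next apply the variance bound of Lemma 4, first in $V$ and then in $V'$:

$$\mathbb EG^2\le2\,\mathbb E|V'|^2+2\,\mathbb E\|\mu\|^2+\mathbb E\langle\mu,\mu'\rangle^2\le C(d+k^2)\le Ck^2 .$$

Dividing by $(\alpha^2d)^2=\eta^4k^2$ finishes the proof. ∎

**Theorem 1** (Two-stage test). *Suppose Assumption 1 holds, $\varepsilon\in(0,1)$ and $\sigma\ge0$. With suitable parameters, Algorithm 2 uses two batches and at most*

$$C(1+\sigma^2)\,d^{2/3}\,\ell^{120}\varepsilon^{-324}$$

*evaluations. With probability at least $2/3$, it rejects if $\operatorname{dist}(f)\ge\varepsilon$ and accepts if $\operatorname{dist}(f)\le c\,\varepsilon^{19}\ell^{-6}$. In particular, it is an $\varepsilon$-test.*

*Proof.* Take $t=\varepsilon/2$ and $\kappa_0=\big(\varepsilon^2/(2C_0\ell^{3/4})\big)^{16}$. By Lemma 2, we have $\kappa_t(f)\ge\kappa_0$ in the first case and $\kappa_t(f)\le\kappa_0/4$ in the second.

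By (2) and Proposition 1, $\mathbb E(\hat\kappa-\kappa_t(f))^2\le C\eta^2$. Let $\eta$ be a sufficiently small constant multiple of $\kappa_0$. Markov's inequality gives $|\hat\kappa-\kappa_t(f)|<\kappa_0/4$ with probability at least $2/3$. The number of evaluations is

$$32\,k\,n_0\lceil\eta^{-6}\rceil\le C(1+\sigma^2)\,d^{2/3}\eta^{-10}\varepsilon^{-4}.\qquad∎$$

## 5 A Lower Bound for Adaptive Designs

We construct two random functions, one inside the model and one far from it. Both are linear in a vector of random signs, and they would have the same law if the signs were Gaussian. It remains to show that an adaptive design cannot tell signs from Gaussians.

**Lemma 5.** *An algorithm adaptively chooses $\phi_1,\dots,\phi_T\in[-b,b]^n$ and observes $y_i=\phi_i^\top\theta+\xi_i$, with independent $\xi_i\sim N(0,1)$. Suppose $\beta:=b\sqrt T\le1$. Then the laws of its transcript under uniform $\theta\in\{\pm1\}^n$ and under $\theta\sim N(0,I)$ have total variation distance at most $C\sqrt n\,\beta^3$.*

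*Proof.* Conditioning on its random seed, we may take the algorithm to be deterministic. Let $\Phi=\Phi(y)$ be the matrix with rows $\phi_i^\top$. Row $i$ depends only on $y_1,\dots,y_{i-1}$.

**Interpolation.** For $r\in[0,1]$, let $q_r(y,u)$ be the density of the observations when the parameter has law $N(u,rI)$. Integrating the likelihood shows that it equals the density of $N(\Phi u,I+r\Phi\Phi^\top)$ at $y$, with $\Phi=\Phi(y)$. It satisfies $\partial_rq_r=\frac12\sum_j\partial_j^2q_r$, where $\partial_j=\partial/\partial u_j$.

Put $\varrho=\sqrt{1-r}$ and $\bar q_r(y)=\mathbb E_\theta\,q_r(y,\varrho\theta)$, with $\theta$ uniform on $\{\pm1\}^n$. The two laws in the lemma are $\bar q_0$ and $\bar q_1$. For $0<r<1$,

$$\partial_r\bar q_r(y)=\tfrac12\sum_j\mathbb E_\theta\big[\partial_j^2q_r(y,\varrho\theta)-\varrho^{-1}\theta_j\partial_jq_r(y,\varrho\theta)\big].$$

For any smooth univariate $\varphi$, integration by parts gives

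$$\frac{\varphi''(\varrho)+\varphi''(-\varrho)}2-\frac{\varphi'(\varrho)-\varphi'(-\varrho)}{2\varrho}=\int\varphi^{(4)}\,d\nu ,$$

where $\nu$ has density $(\varrho^2-w^2)/(4\varrho)$ on $[-\varrho,\varrho]$ and mass at most $1/3$. Applying this in each coordinate, we get

$$\partial_r\bar q_r(y)=\tfrac12\,\mathbb E_\theta[q_r(y,\varrho\theta)X_\theta(y)],\tag{7}$$

where

$$X_\theta(y)=\sum_j\int\frac{\partial_h^4\,q_r(y,\varrho\theta+he_j)}{q_r(y,\varrho\theta)}\bigg|_{h=w-\varrho\theta_j}\nu(dw).$$

We now fix $r$ and $\theta$, and bound $\mathbb EX_\theta^2$ under $q_r(\cdot,\varrho\theta)$.

**Innovations.** Take the Cholesky factorization $I+r\Phi\Phi^\top=LL^\top$. Put $\Gamma=L^{-1}\Phi$ and $z=L^{-1}(y-\varrho\Phi\theta)$. Row $i$ of $L$ depends only on earlier observations, so the density factors into successive Gaussian conditionals. Hence the $z_i$ are independent standard normal variables, and row $\Gamma_i$ is a function of $z_1,\dots,z_{i-1}$. On every transcript,

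$$\Gamma^\top\Gamma=\Phi^\top(I+r\Phi\Phi^\top)^{-1}\Phi\preceq r^{-1}I,\qquad(\Gamma^\top\Gamma)_{jj}\le\beta^2.\tag{8}$$

Realize $z_i=B_i-B_{i-1}$ for a Brownian motion $B$. In this proof $t\in[0,T]$ denotes time. Let $a(t)=\Gamma_{\lceil t\rceil}^\top$ and

$$\Lambda_j(t,h)=\exp\Big(h\int_0^ta_j\,dB-\frac{h^2}2\int_0^ta_j^2\Big).$$

Then $q_r(y,\varrho\theta+he_j)/q_r(y,\varrho\theta)=\Lambda_j(T,h)$.

For complex $h$, the process $\Lambda_j(\cdot,h)$ is a martingale, and (8) gives $\mathbb E|\Lambda_j(t,h)|^2\le e^{|h|^2\beta^2}$. Apply Cauchy's formula on a circle of radius $1/\beta$. For $h\in[-2,2]$, it shows that $\partial_h^3\Lambda_j$ and $\partial_h^4\Lambda_j$ are martingales with $L^2$ norm at most $C\beta^3$.

**Summing the coordinates.** Itô's formula gives

$$d(\partial_h^4\Lambda_j)=(h\,\partial_h^4\Lambda_j+4\,\partial_h^3\Lambda_j)\,a_j\,dB .$$

Therefore $X_\theta=\int_0^Ta(t)^\top N(t)\,dB_t$, where

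$$N_j(t)=\int\big(h\,\partial_h^4\Lambda_j+4\,\partial_h^3\Lambda_j\big)(t,h)\Big|_{h=w-\varrho\theta_j}\nu(dw).$$

The process $N$ is a martingale with $\mathbb E|N(T)|^2\le Cn\beta^6$. Since $a(t)$ is known at time $t$, conditional Jensen's inequality lets us replace $N(t)$ by $N(T)$:

$$\mathbb EX_\theta^2=\int_0^T\mathbb E\big(a(t)^\top N(t)\big)^2dt\le\mathbb E\big[N(T)^\top\Gamma^\top\Gamma N(T)\big]\le\frac{Cn\beta^6}r .$$

By (7), $\|\partial_r\bar q_r\|_{L^1}\le C\sqrt n\,\beta^3r^{-1/2}$. Integrating over $r\in(0,1)$ proves the lemma. ∎

**Theorem 2** (Lower bound). *There are absolute constants $\varepsilon_0,c>0$ with the following property. For $d\ge2$ and Gaussian noise of variance $\sigma^2>0$, every $\varepsilon_0$-test for the class in Assumption 1 needs a budget of at least $c\,\sigma^2d^{2/3}$ evaluations. This holds for randomized, fully adaptive tests.*

*Proof.* Let $m=\lfloor d/2\rfloor$. For $j\le m$, let $x^j=(x_{2j-1},x_{2j})^\top$ and put

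$$u_j(x)=\sin(a^\top x^j),\qquad w_j(x)=\sin(\bar a^\top x^j),\qquad a=(1,0)^\top,\quad\bar a=(1,1)^\top/\sqrt2 .$$

For independent uniform signs $\theta_j,\theta_j'$, define

$$f_0=\frac1{4\sqrt d}\sum_{j=1}^m\big[(\theta_j+\theta_j')u_j+(\theta_j-\theta_j')w_j\big],\qquad f_1=\frac{\sqrt2}{4\sqrt d}\sum_{j=1}^m\big[\theta_ju_j+\theta_j'w_j\big].$$

Their Hessians are block diagonal, and both functions satisfy Assumption 1. Exactly one ridge function survives in each block of $f_0$, so $\operatorname{dist}(f_0)=0$.

For $f_1$, take $t=1/2$. Smoothing multiplies each sine by $e^{-1/8}$. Block $j$ of $[A(p),A(p')]$ is therefore a nonzero absolute constant times

$$\theta_j\theta_j'\,\big(u_j(p)w_j(p')-w_j(p)u_j(p')\big)\,[aa^\top,\bar a\bar a^\top].$$

Its expected squared Frobenius norm is a positive constant, independent of $j$, $d$ and the signs. Since $m/d\ge1/3$, Lemma 2 gives $\operatorname{dist}(f_1)\ge\varepsilon_0$ for every choice of signs.

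After division by $\sigma$, an evaluation of either function is a measurement as in Lemma 5, with $n=2m$ and $b=1/(2\sigma\sqrt d)$. With standard Gaussians in place of the signs, $f_0$ and $f_1$ have the same law. If $T\le c\,\sigma^2d^{2/3}$, then $\beta\le1$, and two applications of Lemma 5 bound the total variation distance between the two transcripts by

$$C\sqrt d\,\Big(\frac T{\sigma^2d}\Big)^{3/2}\le Cc^{3/2}.$$

For small $c$ this is less than $1/3$, so no test succeeds. ∎

## 6 Comparison with Related Tasks

**Known Axes** The dependence on $d$ comes entirely from the unknown rotation. This follows from a standard coordinate-swapping argument in sensitivity analysis (Sobol' 2001). Draw $x,x'\sim\gamma$ and a uniform subset $S$ of the coordinates, and put

$$W=f(x)+f(x')-f(x_S,x'_{S^c})-f(x'_S,x_{S^c}).$$

A Hermite coefficient contributes $4\hat f_a^2$ to $\mathbb E[W^2\mid S]$ if $S$ splits the support of $a$, and nothing otherwise. Hence $2\operatorname{dist}_I(f)^2\le\mathbb EW^2\le4\operatorname{dist}_I(f)^2$.

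Given $S$ and $x+x'$, the variable $W$ is a second difference in two independent Gaussian directions. The argument of Lemma 3(d) gives $\mathbb EW^4\le C$ under Assumption 1. Averaging products of two independent measurements of $W$ thus tests additivity along known axes with $O((1+\sigma)^4\varepsilon^{-4})$ evaluations.

**Finding the Rotation** The quadratic size of the Hessian stencil is unavoidable when the rotation itself is wanted.

**Proposition 2.** *Let $d$ be sufficiently large. Suppose an algorithm makes at most $d^2/100$ noiseless evaluations and returns an orthogonal matrix $Q$. Then there is a quadratic $f$ satisfying Assumption 1, with $\operatorname{dist}(f)=0$, for which $\operatorname{dist}_Q(f)>1/8$ with probability at least $2/3$.*

*Proof.* Let $H$ have independent $N(0,1/(8d))$ coordinates in a Frobenius-orthonormal basis of the symmetric matrices. By standard facts about the Gaussian orthogonal ensemble, $\|H\|_{\rm op}\to1/2$ and $\|H\|_F^2/d\to1/16$ in probability. Put $f(x)=x^\top Hx/(2\sqrt d)$. This function is additive in an eigenbasis of $H$.

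Each evaluation is a linear measurement of $H$. Append the $d$ measurements $q_i^\top Hq_i$, and orthonormalize all measurement matrices in order. Each new coordinate of $H$ is conditionally $N(0,1/(8d))$. The matrices $q_iq_i^\top$ are orthonormal and lie in the resulting span, so

$$\mathbb E\sum_i(q_i^\top Hq_i)^2\le d/800+1/8 .$$

By Markov's inequality, with probability at least $0.9-o(1)$ Assumption 1 holds and

$$\operatorname{dist}_Q(f)^2=\frac1{2d}\Big(\|H\|_F^2-\sum_i(q_i^\top Hq_i)^2\Big)\ge\frac1{40}-o(1)>\frac1{64}.$$

Averaging over $H$ yields a fixed $f$ as claimed. ∎

## 7 Conclusion

Under Assumption 1, with fixed positive Gaussian noise and a fixed small distance, testing the orthogonal PPR model takes $d^{2/3}$ evaluations up to logarithms, and two stages suffice. Acceptance concerns Gaussian $L^2$ distance, so it does not supply the uniform approximation that regret bounds typically require. We leave open whether the logarithms can be removed, whether one stage can attain the same rate, and whether exact evaluations allow a smaller exponent.
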